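# On the Cost of Removing Superposition from Marton's Inner Bound for Degraded Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Marton's coding scheme can lose on a degraded broadcast channel with private messages when superposition is removed or limited. Gohari, El Gamal and Anantharam numerically exhibited a gap of about one percent for two receivers. We construct $K$-receiver degraded channels on which Marton's region without superposition is exactly the time-division region, although all receivers can operate near their individual capacities at once. The worst-case loss is therefore a factor of $K$.

More generally, suppose that each receiver decodes at most $d\le K$ codewords, or that each codeword is decoded by at most $d$ receivers. The region given by rate splitting, superposition and binning with unique decoding then guarantees exactly a fraction $d/K$ of the capacity region over degraded channels. The same holds for its $n$-letter version for each fixed $n$. With $m$ input symbols, the worst-case loss without superposition is $2-\Theta(1/m)$ for two receivers and $\Theta(\min\{K,\log m\})$ in general. Factors arbitrarily close to $K$ also occur in the degrees of freedom of certain degraded Gaussian channels with fading known only to the receivers. Finally, the shift-invariant region proposed by the same authors is contained in Marton's inner bound.

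## I. Introduction

We consider a memoryless broadcast channel $q(y_1,\dots,y_K|x)$ with a private message of rate $R_j$ for each receiver $j\in[K]=\{1,\dots,K\}$. Alphabets are finite except in the Gaussian example. The channel is *degraded* if $X\to Y_1\to\cdots\to Y_K$ is a Markov chain. Its capacity region is then the superposition coding region [3], [4], [5], namely the closure of the set of non-negative rates with
$$R_j\le I(V_j;Y_j|V_{j+1}),\qquad j\in[K],\tag{1}$$
for some Markov chain $V_K\to\cdots\to V_1=X$, where $V_{K+1}$ is constant. For $K=2$ one may take $|\mathcal V_2|\le|\mathcal X|+1$.

Marton's scheme [1] combines superposition with binning. Binning by itself gives the following region.

*Marton's inner bound without superposition [1], [5]:* the closed convex hull of the non-negative rate vectors satisfying
$$\sum_{j\in J}R_j\le\sum_{j\in J}I(U_j;Y_j)-\Big(\sum_{j\in J}H(U_j)-H(U_J)\Big),\qquad J\subseteq[K],\tag{2}$$
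for some finite-valued auxiliaries with $(U_1,\dots,U_K)\to X\to(Y_1,\dots,Y_K)$.

For $K=2$ this is Marton's bound with the superposition variable $W$ replaced by time sharing. Our results compare (2), and the regions between it and (1), with capacity.

*Marton's scheme without superposition:* Dirty paper coding makes (2) tight for Gaussian channels with fixed, known gains [6]. Jog and Nair [7] showed that $W$ is needed for a certain non-degraded channel. Gohari, El Gamal and Anantharam [2, Claim 1] showed that it is needed for a degraded one: a weighted sum rate of $0.1229$ is achievable, while numerical optimization of (2) gives $0.1215$. We know of no earlier determination of how large this loss can be. The large dirty-paper losses found by Cohen and Zamir [9] concern point-to-point channels, where the interference is imposed on the sender. We show that binning can be exactly as poor as time division on a degraded channel whose capacity region is almost a box.

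*Limited superposition:* In (1) the strongest receiver decodes $K$ codewords, and in (2) it decodes one. The framework of Romero and Varanasi [10] contains the intermediate schemes. We show that with $d$ codewords per receiver, or $d$ receivers per codeword, the guaranteed fraction of capacity is exactly $d/K$. Serving $d$ receivers at a time already attains this fraction, so binning does not improve the guarantee. This loss differs from the one found by Huang, Liu and Liu [11], who showed that the full two-receiver Marton bound is not always tight. On degraded channels the full bound is tight.

*Dependence on the input alphabet:* For two receivers the worst-case loss approaches $2$ at the rate $1/|\mathcal X|$. For $K$ receivers, a loss proportional to $K$ requires an input alphabet of exponential size, and such an alphabet suffices.

*Gaussian channels with fading:* Kim and El Gamal [8] showed that dirty paper coding with jointly Gaussian auxiliaries is suboptimal on a scalar channel with two fading states. We give degraded multiple-antenna fading channels on which (2), with arbitrary auxiliaries, has only the degrees of freedom of time division. Superposition coding on these channels achieves nearly $K$ times as many.

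*The shift-invariant region:* It is asked in [2] whether the region of [2, Theorem 4] improves on Marton's inner bound. We observe that it does not.

Section II states the results and Section III proves them. Three analytic estimates are deferred to the appendices.

## II. Main Results

Logarithms are natural. We write $\mathcal C(q)$ for the capacity region, $\mathcal M_1(q)$ for the region (2), and $q^n$ for $n$ uses of $q$. The capacity of the channel to receiver $j$ is $C_j$, and $U^j$ stands for $(U_1,\dots,U_j)$.

### A. Marton's scheme without superposition

**Definition 1.** The *loss* of a channel $q$ is the infimum of the numbers $\lambda\ge1$ for which $\mathcal C(q)\subseteq\lambda\,\mathcal M_1(q)$.

The region $\mathcal M_1(q)$ contains the time-division region, and every achievable rate vector has $R_j\le C_j$. Hence the loss never exceeds $K$.

**Theorem 1.** *For every $K\ge2$ and $\delta\in(0,1)$ there is a degraded $K$-receiver channel $q$, with all $C_j>0$, such that*
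$$\mathcal M_1(q)=\Big\{R\ge0:\ \sum_j\frac{R_j}{C_j}\le1\Big\}\qquad\text{and}\qquad(1-\delta)(C_1,\dots,C_K)\in\mathcal C(q).$$
*In particular, the supremum of the loss over degraded $K$-receiver channels is $K$.*

*Discussion 1.* The simulations in [2] suggest that, on the channel studied there, the optimizer of $R_1+\alpha R_2$ over $\mathcal M_1$ jumps from serving one receiver to serving the other as $\alpha$ grows. On the channels of Theorem 1 this behavior is proved: the maximum is $\max\{C_1,\alpha C_2\}$ for every $\alpha\ge0$.

### B. Limited superposition

Let $\mathcal F$ be a family of non-empty subsets of $[K]$. Each $S\in\mathcal F$ stands for a codeword that is decoded by the receivers in $S$. Thus receiver $j$ decodes the codewords in $\mathcal F_j=\{S\in\mathcal F:j\in S\}$. A subfamily $\mathcal G\subseteq\mathcal F$ is an *up-set* if $S\in\mathcal G$ and $S\subseteq S'\in\mathcal F$ imply $S'\in\mathcal G$. Each $\mathcal F_j$ is an up-set, and so are unions and intersections of up-sets.

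**Definition 2.** A *scheme* is a family $\mathcal F$ together with finite-valued auxiliaries $U_{\mathcal F}=(U_S)_{S\in\mathcal F}$ such that $U_{\mathcal F}\to X\to(Y_1,\dots,Y_K)$. Put
$$h_S=H\big(U_S\,\big|\,(U_{S'})_{S'\in\mathcal F,\,S'\supsetneq S}\big),\qquad\Gamma(\mathcal G)=\sum_{S\in\mathcal G}h_S-H(U_{\mathcal G}).$$
The scheme *supports* $R$ if there are split rates $R_{j,S}\ge0$ with $R_j=\sum_{S\in\mathcal F_j}R_{j,S}$, and real binning rates $b_S$, such that, with $r_S=\sum_{j\in S}R_{j,S}$,
$$\sum_{S\in\mathcal G}b_S\ge\Gamma(\mathcal G)\tag{3}$$
for every up-set $\mathcal G$, and
$$\sum_{S\in\mathcal F_j\setminus\mathcal G}(r_S+b_S)\le I(U_{\mathcal F_j};Y_j|U_{\mathcal G})+\Gamma(\mathcal F_j)-\Gamma(\mathcal G)\tag{4}$$
for every $j$ and every up-set $\mathcal G\subseteq\mathcal F_j$.

The scheme has *order $d$* if $|\mathcal F_j|\le d$ for all $j$, or if $|S|\le d$ for all $S\in\mathcal F$. We denote by $\mathcal M_d(q)$ the closed convex hull of the rate vectors supported by schemes of order $d$.

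Note that $\Gamma(\emptyset)=0$ and that $\Gamma$ is non-decreasing on up-sets. To see this, pass from an up-set to a larger one by adding sets in order of decreasing size. When $S$ is added, all its strict supersets are already present, so the joint entropy grows by at most $h_S$.

*Remark 1.* Conditions (3) and (4) relax the covering and packing conditions of [10, Theorem 3]. We allow negative $b_S$, and we give each receiver the non-negative credit $\Gamma(\mathcal F_j)-\Gamma(\mathcal G)$ for correlation among its codewords. In [10], $U_S$ may also be generated conditionally on only some of its supersets, with conditional entropy $h'_S\ge h_S$. That case is covered by subtracting $h'_S-h_S$ from the binning rate. We do not claim that the relaxed region is achievable. The relaxation only strengthens the converse below, and the direct part uses plain superposition coding.

For $d=1$ the sets in $\mathcal F$ are disjoint. Time sharing each codeword among its receivers then shows that Definition 2 agrees with (2).

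**Theorem 2.** *Let $K\ge2$ and $n\ge1$.*

- *For every degraded $K$-receiver channel $q$ and every $d\in[K]$, we have $\frac dK\,\mathcal C(q)\subseteq\frac1n\mathcal M_d(q^n)$.*
- *For every $\delta\in(0,1)$, the channel of Theorem 1 can be chosen so that, for all $d\in[K]$, every $R\in\frac1n\mathcal M_d(q^n)$ satisfies*
$$\sum_j\frac{R_j}{C_j}\le d+\delta .$$

*Hence the fraction $d/K$ in the first bullet is best possible for all $K$, $d$ and $n$.*

*Discussion 2.* For example, one common codeword plus binned private codewords, which is the direct analogue of Marton's two-receiver scheme, guarantees no more than $2/K$. The channel in the second bullet depends on $n$. It must, because $\frac1n\mathcal M_1(q^n)$ approaches $\mathcal C(q)$ for each fixed $q$ (see [12]). The theorem concerns the regions of Definition 2 and makes no claim about non-unique decoding or algebraic codes.

### C. Dependence on the input alphabet

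Let $\Lambda(K,m)$ be the supremum of the loss over degraded $K$-receiver channels with $|\mathcal X|\le m$ and arbitrary finite output alphabets.

**Theorem 3.** *For $m\ge6$ and $K\ge2$,*
$$2-\frac{2}{m-3}\le\Lambda(2,m)\le2-\frac1{50m},$$
$$\tfrac12\min\{K,\log_2(m-2)\}\le\Lambda(K,m)\le\min\{K,\,8\ln m\}.$$

We have not optimized the constants. The construction already gives a two-receiver loss above $1.62$ with six input symbols.

### D. Gaussian channels with fading

Fix $\epsilon\in(0,1)$. Let $\Theta\in\{0,\dots,K\}$ have $\Pr(\Theta\ge j)=\epsilon^j$, and let $G_1,\dots,G_K$ and $N_1,\dots,N_K$ be standard Gaussian. These variables are mutually independent, independent of the input, and drawn afresh at each channel use. The input $X\in\mathbb R^K$ has average power at most $P$, and receiver $j$ observes
$$\mathbf 1\{\Theta\ge j\}\sum_{i\ge\Theta}G_iX_i+N_j .\tag{5}$$
Each receiver knows its own fading coefficients, and the sender knows only their distribution. This channel is stochastically degraded.

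In $\mathcal M_1$ we allow time sharing among power levels of average at most $P$. Restricting to finite-valued auxiliaries loses nothing, since fine quantization approximates each $I(U_j;Y_j)$ and does not increase the penalty terms in (2).

**Theorem 4.** *Fix $K\ge2$ and $\epsilon\in(0,1)$, and let $P\to\infty$ in (5). Then $C_j=\frac12\epsilon^j\ln P+O(1)$, and the capacity region contains a point with $R_j\ge(1-\epsilon)C_j-O(1)$ for all $j$. Every point of $\mathcal M_1$ satisfies*
$$\sum_j\frac{R_j}{C_j}\le1+O\Big(\frac{\ln\ln P}{\ln P}\Big).$$

In particular, the loss is not confined to channels of small capacity.

### E. The shift-invariant region

Here the channel $q(y,z|x)$ has two receivers and need not be degraded. With a common message of rate $R_0$, Marton's inner bound consists of the non-negative triples with
$$R_0+R_1\le a_1,\qquad R_0+R_2\le a_2,\qquad 2R_0+R_1+R_2\le a_1+a_2-c,$$
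$$R_0+R_1+R_2\le\min\{a_1+a_2',\ a_1'+a_2\}-c,$$
for some $(U,V,W)\to X\to(Y,Z)$. Here
$$a_1=I(UW;Y),\qquad a_1'=I(U;Y|W),\qquad c=I(U;V|W),$$
and $a_2,a_2'$ are defined in the same way with $(V,Z)$ in place of $(U,Y)$.

The region of [2, Theorem 4] uses two i.i.d. triples $(U_1,V_1,W_1)$ and $(U_2,V_2,W_2)$, with subscripts now denoting time. The input $X_1$ is generated from the first triple, and $X_2$ from both. The inequalities are the strict versions of those above, with
$$a_1=I(U_2W_2;Y_1Y_2U_1W_1),\quad a_1'=I(U_2;Y_1Y_2U_1W_1|W_2),\quad c=I(U_2;V_2|W_2),$$
and symmetrically for $a_2,a_2'$.

**Claim 1.** *For every two-receiver channel, this region is contained in Marton's inner bound.*

A different stationary extension of Marton's bound, due to Salek and Smith [12], does equal the capacity region. It credits each receiver with information carried by later outputs, which the region above does not.

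## III. Proofs

We first describe the idea. Take channels of equal capacity that are ordered in the *more capable* sense [13]. Their sum capacity is that of the best receiver [14], [15], so time division is optimal. Now erase their outputs with very different probabilities. Measured in units of the $C_j$, binning gains nothing from this change. Superposition can gain a great deal, because the messages of the weaker receivers now have such low rates that the stronger receivers can decode them.

### A. From ordered channels to a degraded channel

Let $X\to B_1,\dots,X\to B_K$ be channels with a common input, and let $\epsilon\in(0,1)$. Draw an independent state $\Theta\in\{0,\dots,K\}$ with $\Pr(\Theta\ge j)=\epsilon^j$, and put
$$Y_j=\begin{cases}(\Theta,B_\Theta),&\Theta\ge j,\\ \text{erasure},&\Theta<j.\end{cases}\tag{6}$$
Since $Y_{j+1}$ is a function of $Y_j$, this channel is degraded.

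Let $\bar Y_j$ be the output of the channel $X\to(\Theta,B_\Theta)$ conditioned on $\Theta\ge j$. Whenever $(A,A')\to X\to$ outputs is a Markov chain,
$$I(A;Y_j|A')=\sum_{i\ge j}\Pr(\Theta=i)\,I(A;B_i|A')=\epsilon^jI(A;\bar Y_j|A').\tag{7}$$
In particular,
$$I(A;Y_j|A')\ge(1-\epsilon)\epsilon^jI(A;B_j|A').\tag{8}$$

**Lemma 1.** *Fix an input distribution with $I(X;B_j)\le C$ for all $j$, and let $\Delta\ge0$. Suppose that $I(X;B_i|A)\le I(X;B_j|A)+\Delta$ for all $j<i$ and all finite-valued $A\to X\to(B_1,\dots,B_K)$. Then*
$$I(X;\bar Y_{j+1}|A)\le I(X;\bar Y_j|A)+\Delta\qquad(j<K).\tag{9}$$
*Moreover, every $R$ that satisfies (2) for the channel (6) with this input distribution obeys*
$$\sum_jR_j/\epsilon^j\le C+(K-1)\Delta.\tag{10}$$

*Proof.* By (7),
$$I(X;\bar Y_j|A)=(1-\epsilon)I(X;B_j|A)+\epsilon I(X;\bar Y_{j+1}|A).$$
The last mutual information is an average of the $I(X;B_i|A)$ with $i>j$, so it is at most $I(X;B_j|A)+\Delta$. This gives (9).

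Put $b_j=I(U_j;Y_j)-R_j$. Taking $J=\{j\}$ and $J=[K]$ in (2) gives $b_j\ge0$ and $\sum_jb_j\ge\sum_jI(U_j;U^{j-1})$. Using (7) and $b_j/\epsilon^j\ge b_j$,
$$\begin{aligned}\sum_j\frac{R_j}{\epsilon^j}&\le\sum_j\big[I(U_j;\bar Y_j)-I(U_j;U^{j-1})\big]\le\sum_jI(U_j;\bar Y_j|U^{j-1})\\&=\sum_j\big[I(X;\bar Y_j|U^{j-1})-I(X;\bar Y_j|U^j)\big].\end{aligned}$$
By (9) this sum telescopes to at most $I(X;\bar Y_1)+(K-1)\Delta$, and $I(X;\bar Y_1)\le C$. ∎

### B. Proof of Theorem 1

Fix an integer $M\ge2$. Let $\mathcal T=[M]^{K-1}\cup\{0\}$ be a set of $L=M^{K-1}+1$ *slots*, and write a non-zero slot as $a=(a_2,\dots,a_K)$. The input is $x=(a,\sigma)\in\mathcal T\times\{\pm1\}$. For each $j$ we assign to $x$ a slot $\ell_j(x)$ and a sign $\sigma_j(x)$:

- If $j=1$ or $a=0$, then $\ell_j(x)=a$ and $\sigma_j(x)=\sigma$.
- If $j\ge2$ and $a\ne0$, then $\ell_j(x)=(1,\dots,1,a_j,\dots,a_K)$ and $\sigma_j(x)=+1$.

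The output $B_j=(T,\Sigma)$ consists of a uniformly random slot $T$ and a sign $\Sigma$. If $T=\ell_j(x)$ then $\Sigma=\sigma_j(x)$. Otherwise $\Sigma$ is a fair coin. Let $q$ be the channel (6) built from these $B_j$.

With $h$ the binary entropy function, define
$$\phi(u)=1-\frac{h((1+u)/2)}{\ln2}=\frac1{\ln2}\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},\qquad|u|\le1 .$$
The coefficients are non-negative and add up to one. Hence $\phi$ increases with $|u|$, satisfies $\phi(u)\le u^2$, and is superadditive on $[0,1]$.

Given $T=\tau$, the mean of $\Sigma$ is $\mu_j(\tau)=\mathbb E[\sigma_j(X)\mathbf 1\{\ell_j(X)=\tau\}]$. Also $H(\Sigma|T,X)=(1-1/L)\ln2$. Therefore, for every input distribution,
$$I(X;B_j)=C\Big(1-\sum_{\tau\in\mathcal T}\phi(\mu_j(\tau))\Big),\qquad C=\frac{\ln2}{L}.\tag{11}$$

*The capacities.* By (11), $I(X;B_j)\le C$. Equality holds for all $j$ when $X$ is uniform on $\{(0,+1),(0,-1)\}$. By (7), each $\bar Y_j$ has capacity $C$, and $C_j=\epsilon^jC$.

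*The region $\mathcal M_1$.* The number $\mu_j(0)$ does not depend on $j$. For $\tau\ne0$ we have $|\mu_1(\tau)|\le\mu_2(\tau)$. For $j\ge2$, the values of $\mu_{j+1}$ on the non-zero slots are obtained by adding the non-negative values of $\mu_j$ in groups. So the sum in (11) is non-decreasing in $j$, and
$$I(X;B_1)\ge\cdots\ge I(X;B_K)$$
for every input distribution. The same order then holds conditionally on any $A$. Lemma 1 with $\Delta=0$ gives $\sum_jR_j/C_j\le1$ on $\mathcal M_1(q)$. Time division achieves all such points.

*The capacity region.* Let $X$ be uniform on $[M]^{K-1}\times\{\pm1\}$. Put $V_1=X$, and $V_j=(a_j,\dots,a_K)$ for $j\ge2$. Given $V_2$, every $\mu_1(\tau)$ vanishes, so $I(V_1;B_1|V_2)=C$.

For $j\ge2$, the law of $B_j$ depends on $X$ only through $V_j$. Given $V_{j+1}$, the slot $\ell_j(X)$ is uniform on $M$ values. Hence
$$I(V_j;B_j|V_{j+1})=C\big(1-M\phi(1/M)\big)\ge C(1-1/M).$$
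By (1) and (8), $\mathcal C(q)$ contains the point with
$$R_1=(1-\epsilon)C_1,\qquad R_j=(1-\epsilon)(1-1/M)C_j\quad(j\ge2).\tag{12}$$
It remains to choose $M$ and $\epsilon$ with $(1-\epsilon)(1-1/M)\ge1-\delta$. ∎

For $K=M=2$ there are six inputs, and the calculation gives a loss of at least $(1-\epsilon)(2-2\phi(1/2))$. This exceeds $1.62$ for small $\epsilon$.

### C. Proof of Theorem 2

We begin with the **first bullet**. The channel $q^n$ is degraded and has capacity region $n\,\mathcal C(q)$, so it suffices to treat $n=1$. Let $R\in\mathcal C(q)$ and $J=\{j_1<\dots<j_d\}$. The rates $(R_j)_{j\in J}$ are achievable on the degraded channel formed by the receivers in $J$. Up to closure, they therefore satisfy (1) for that channel with some chain $V_d\to\cdots\to V_1$.

Take $\mathcal F=\{S_1,\dots,S_d\}$ with $S_i=\{j_1,\dots,j_i\}$. Put $U_{S_i}=V_i$, let $S_i$ carry the whole message of receiver $j_i$, and set all $b_S=0$. Then $\Gamma$ vanishes on up-sets, and (4) follows from the chain rule and degradedness. This scheme has order $d$ in both senses. Averaging over all $J$ gives $\frac dKR\in\mathcal M_d(q)$.

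The **second bullet** rests on two lemmas. Call $\max S$, the weakest receiver that decodes $S$, the *owner* of $S$. Let
$$\mathcal N_j=\mathcal F_j\cap(\mathcal F_{j+1}\cup\dots\cup\mathcal F_K)$$
be the up-set of codewords that receiver $j$ decodes but does not own. The first lemma charges each codeword to its owner, and shows that a scheme cannot afford much correlation when the capacities are small.

**Lemma 2.** *If a scheme supports $R$ on any channel, then for all weights $0\le w_1\le\dots\le w_K$,*
$$\sum_jw_jR_j\le\sum_jw_jI(U_{\mathcal F_j};Y_j|U_{\mathcal N_j}),\tag{13}$$
*and*
$$\Gamma(\mathcal F)\le2^{K-1}\sum_jI(X;Y_j).\tag{14}$$

*Proof.* On up-sets define the slack $s(\mathcal G)=\sum_{S\in\mathcal G}b_S-\Gamma(\mathcal G)$. It is non-negative by (3), and it is submodular because entropy is. Condition (4) reads
$$\sum_{S\in\mathcal F_j\setminus\mathcal G}r_S+s(\mathcal F_j)-s(\mathcal G)\le I(U_{\mathcal F_j};Y_j|U_{\mathcal G}).\tag{15}$$

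Let $\mathcal G_j=\mathcal F_j\cup\dots\cup\mathcal F_K$ and $\mathcal G_{K+1}=\emptyset$. Then $\mathcal F_j\setminus\mathcal N_j=\mathcal G_j\setminus\mathcal G_{j+1}$, and submodularity gives
$$s(\mathcal F_j)-s(\mathcal N_j)\ge s(\mathcal G_j)-s(\mathcal G_{j+1}).$$
Take $\mathcal G=\mathcal N_j$ in (15), sum over $j\ge k$, and use $s(\mathcal G_k)\ge0$. This yields
$$\sum_{j\ge k}R_j\le\sum_{S\in\mathcal G_k}r_S\le\sum_{j\ge k}I(U_{\mathcal F_j};Y_j|U_{\mathcal N_j}).$$
Multiplying by $w_k-w_{k-1}$, with $w_0=0$, and summing over $k$ proves (13).

Taking $\mathcal G=\emptyset$ in (15) gives $s(\mathcal F_j)\le I(X;Y_j)$. Since $s$ is non-negative and submodular, $s(\mathcal G\cap\mathcal G')\le s(\mathcal G)+s(\mathcal G')$. For $S\in\mathcal F$, the up-set $\mathcal P=\bigcap_{j\in S}\mathcal F_j$ consists of $S$ and its supersets in $\mathcal F$. The family $\mathcal P\setminus\{S\}$ is also an up-set, and by the definition of $h_S$ it has the same value of $\Gamma$. Therefore
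$$b_S=s(\mathcal P)-s(\mathcal P\setminus\{S\})\le s(\mathcal P)\le\sum_{j\in S}I(X;Y_j).$$
Summing over $S$ and using (3) with $\mathcal G=\mathcal F$ proves (14). ∎

**Lemma 3.** *Let $X\to\bar Y_j$, $j\in[K]$, be channels with $C\ge I(X;\bar Y_1)\ge\dots\ge I(X;\bar Y_K)$ for every input distribution. Then every scheme of order $d$ satisfies*
$$\sum_jI(U_{\mathcal F_j};\bar Y_j|U_{\mathcal N_j})\le d\,\big(C+\Gamma(\mathcal F)\big).$$

*Proof.* For an up-set $\mathcal G$ put
$$f_j(\mathcal G)=I(X;\bar Y_j|U_{\mathcal G})-\Gamma(\mathcal G)=I(X;\bar Y_j)+H(U_{\mathcal G}|\bar Y_j)-\sum_{S\in\mathcal G}h_S .$$
The second expression shows that $f_j$ is submodular. The first shows that
$$C\ge f_1(\mathcal G)\ge\dots\ge f_K(\mathcal G)\ge-\Gamma(\mathcal F),\tag{16}$$
and that for up-sets $\mathcal G\subseteq\mathcal G'$,
$$I(U_{\mathcal G'};\bar Y_j|U_{\mathcal G})\le f_j(\mathcal G)-f_j(\mathcal G').\tag{17}$$

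We first prove a Shearer-type inequality in which the function changes with $j$. Let $\mathcal H_1,\dots,\mathcal H_K$ be up-sets containing an up-set $\mathcal N$, and suppose that each $S\notin\mathcal N$ lies in at most $t$ of them. We claim that
$$\sum_j\big[f_j(\mathcal N)-f_j(\mathcal H_j)\big]\le t\,\big(C+\Gamma(\mathcal F)\big).\tag{18}$$

Let $\mathcal L_{j,i}$ be the up-set consisting of $\mathcal N$ and of the sets that lie in at least $i$ of $\mathcal H_1,\dots,\mathcal H_j$. Fix $j\ge1$ and put $\mathcal D_i=\mathcal H_j\cap\mathcal L_{j-1,i}$, so that $\mathcal D_0=\mathcal H_j$ and $\mathcal D_t=\mathcal N$. The up-sets $\mathcal L_{j-1,i}$ and $\mathcal D_{i-1}$ have union $\mathcal L_{j,i}$ and intersection $\mathcal D_i$. By submodularity,
$$f_j(\mathcal D_i)-f_j(\mathcal D_{i-1})\le f_j(\mathcal L_{j-1,i})-f_j(\mathcal L_{j,i}).$$
Sum this over $i\in[t]$ and $j\in[K]$. The left side becomes the left side of (18). For each $i$, by (16), the right side summed over $j$ is at most $f_1(\mathcal N)-f_K(\mathcal L_{K,i})\le C+\Gamma(\mathcal F)$. This proves (18).

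*Case 1: $|S|\le d$ for all $S$.* Since $\mathcal N_j\subseteq\mathcal F_j$, (17) gives
$$I(U_{\mathcal F_j};\bar Y_j|U_{\mathcal N_j})\le I(U_{\mathcal F_j};\bar Y_j)\le f_j(\emptyset)-f_j(\mathcal F_j).$$
Apply (18) with $\mathcal N=\emptyset$, $\mathcal H_j=\mathcal F_j$ and $t=d$.

*Case 2: $|\mathcal F_j|\le d$ for all $j$.* A receiver that owns no set has $\mathcal N_j=\mathcal F_j$ and contributes zero. Every other receiver has $|\mathcal N_j|\le d-1$, and the owners of the sets in $\mathcal N_j$ have indices above $j$. Going in decreasing order of index, we can therefore color these receivers with $d$ colors so that no set in $\mathcal N_j$ has an owner of the same color as $j$.

Fix a color class $J$ and put $\mathcal N=\bigcup_{j\in J}\mathcal N_j$. No set in $\mathcal N$ has its owner in $J$, so $\mathcal F_j\cap\mathcal N=\mathcal N_j$ for $j\in J$. Put $\mathcal H_j=\mathcal F_j\cup\mathcal N$ for $j\in J$, and $\mathcal H_j=\mathcal N$ otherwise. For $j\in J$, (17) and submodularity give
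$$I(U_{\mathcal F_j};\bar Y_j|U_{\mathcal N_j})\le f_j(\mathcal N_j)-f_j(\mathcal F_j)\le f_j(\mathcal N)-f_j(\mathcal H_j).$$
Every set in $\mathcal H_j\setminus\mathcal N$ is owned by $j$, so (18) applies with $t=1$. Summing over the $d$ colors completes the proof. ∎

We return to the second bullet. Let $q$ be the channel of Section III-B. By (9) with $\Delta=0$, its channels $\bar Y_j$ satisfy the hypothesis of Lemma 3. Suppose that a scheme of order $d$ supports $nR$ on $q^n$, and write $\mathbf Y_j$ for the $n$ outputs of receiver $j$. By (14),
$$\Gamma(\mathcal F)\le2^{K-1}Kn\epsilon C .$$

The output $\mathbf Y_j$ is obtained from $(\bar Y_{j,1},\dots,\bar Y_{j,n})$ by keeping each position independently with probability $\epsilon^j$. We condition on the set of kept positions. Each singleton has probability at most $\epsilon^j$. A set of size $k\ge2$ carries information at most $kC\le k(k-1)C$, and the mean of $k(k-1)$ is $n(n-1)\epsilon^{2j}$. Thus
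$$\epsilon^{-j}I(U_{\mathcal F_j};\mathbf Y_j|U_{\mathcal N_j})\le\sum_{i=1}^nI(U_{\mathcal F_j};\bar Y_{j,i}|U_{\mathcal N_j})+n^2\epsilon C .$$

Now use (13) with $w_j=\epsilon^{-j}$, and apply Lemma 3 at each position $i$, with input $X_i$ and the same auxiliaries. We obtain
$$n\sum_j\frac{R_j}{\epsilon^j}\le nd\,\big(C+\Gamma(\mathcal F)\big)+Kn^2\epsilon C .$$
Dividing by $nC$ gives $\sum_jR_j/C_j\le d+K^22^Kn\epsilon$. This linear inequality passes to the closed convex hull. It remains to take $\epsilon$ small enough that also $K^22^Kn\epsilon\le\delta$. ∎

### D. Proof of Theorem 3

*Lower bounds.* With $k$ receivers, the channel of Section III-B has $2M^{k-1}+2$ inputs. By (12), its loss is at least $(1-\epsilon)\big(1+(k-1)(1-1/M)\big)$. We let $\epsilon\to0$.

For the first bound take $k=2$ and $M=\lfloor m/2\rfloor-1\ge(m-3)/2$. For the second take $M=2$ and $k=\min\{K,\lfloor\log_2(m-2)\rfloor\}$, which gives $(k+1)/2$, and append $K-k$ receivers with constant outputs.

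*Upper bounds.* We use two lemmas about a single channel $X\to Y$ of capacity $C$. They are proved in Appendices A and B.

**Lemma 4.** *Let $V\to X\to Y$, where $V$ takes at most $k$ values and $I(X;Y|V)\ge0.99\,C$. Then there is a finite-valued $U$, independent of $V$, with $(U,V)\to X\to Y$ and $I(U;Y)\ge C/(25k)$.*

**Lemma 5.** *If $(V,V')\to X\to Y$, then $I(V;Y|V')\le8C\,I(V;X|V')$.*

Let $K=2$ and $\eta=1/(50m)$. Every point of $\mathcal C(q)$ is dominated by a point $R=(I(X;Y_1|V),I(V;Y_2))$ with $|\mathcal V|\le m+1$. If $R_1<0.99\,C_1$, then
$$R\le(0,C_2)+(1-\eta)(C_1,0).$$
Otherwise Lemma 4 shows that $(\eta C_1,R_2)\in\mathcal M_1(q)$, and
$$R\le(\eta C_1,R_2)+(1-\eta)(C_1,0).$$
The region $\mathcal M_1(q)$ is convex and is closed under lowering rates. So in both cases $R\in(2-\eta)\mathcal M_1(q)$.

For general $K$, (1) and Lemma 5 show that every $R\in\mathcal C(q)$ satisfies
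$$\sum_{j:\,C_j>0}\frac{R_j}{C_j}\le8\sum_jI(V_j;X|V_{j+1})=8H(X)\le8\ln m .$$
Since $\mathcal M_1(q)$ contains the time-division region, the loss is at most $8\ln m$. ∎

### E. Proof of Theorem 4

An observation of pure noise is equivalent to an erasure. So (5) is the channel (6) built from
$$B_j=\Big(G,\ \sum_{i\ge j}G_iX_i+N\Big),$$
where $G=(G_1,\dots,G_K)$ and $N$ is standard Gaussian. If $X$ has covariance $\mathsf K$ and power $P'$, then by Jensen's inequality
$$I(X;B_j)\le\tfrac12\ln(1+\operatorname{tr}\mathsf K)\le\tfrac12\ln(1+P').$$
A Gaussian input on antenna $K$ alone gives $I(X;B_j)=\frac12\ln P+O(1)$ for every $j$. Together with (7), this proves the formula for $C_j$.

Next let the $X_i$ be independent Gaussians of variance $P/K$, and put $V_j=(X_j,\dots,X_K)$. Then
$$I(V_j;B_j|V_{j+1})=\tfrac12\mathbb E\ln(1+G_j^2P/K)=\tfrac12\ln P+O(1).$$
Superposition coding and (8) give the stated achievable point.

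For the converse we need the $B_j$ to be approximately ordered. Appendix C proves the following.

**Lemma 6.** *There is a constant $c_K>0$ such that, for all $\theta\in(0,1]$, all $j<i$ and all inputs of finite power,*
$$I(X;B_i)\le(1+\theta)I(X;B_j)+\ln(1/\theta)+c_K .$$

Apply this conditionally on each value of $A$. For an input of power $P'$, the hypothesis of Lemma 1 then holds with $C=\frac12\ln(1+P')$ and $\Delta=\theta C+\ln(1/\theta)+c_K$. For fixed $\theta$, the right side of (10) is concave and increasing in $P'$. Hence, after time sharing, (10) holds on all of $\mathcal M_1$ with $P'=P$. Taking $\theta=1/\ln P$ gives
$$\sum_jR_j/\epsilon^j\le\tfrac12\ln P+O(\ln\ln P),$$
which is the assertion. ∎

### F. Proof of Claim 1

The variable $Q=(U_1,V_1,W_1,Y_1,Z_1)$ is independent of $(U_2,V_2,W_2)$. Put $U=U_2$, $V=V_2$ and $W=(W_2,Q)$. Then $(U,V,W)\to X_2\to(Y_2,Z_2)$ is a Markov chain, and
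$$I(U_2W_2;Y_1Y_2U_1W_1)\le I(U_2W_2;Y_2Q)=I(U_2W_2;Y_2|Q)\le I(UW;Y_2),$$
$$I(U_2;Y_1Y_2U_1W_1|W_2)\le I(U_2;Y_2Q|W_2)=I(U;Y_2|W).$$
The same bounds hold for the other receiver, and $I(U_2;V_2|W_2)=I(U;V|W)$. So each of the inequalities implies the corresponding inequality of Marton's bound for $(U,V,W)$. ∎

## Appendix A

We prove Lemma 4 by letting $U$ be a random Shannon strategy [16]. Draw $X_v\sim p(x|v)$ independently for each $v$, and independently of $V$. Put $U=(X_v)_v$ and $X=X_V$. This preserves the law of $(V,X)$. By independence, $I(U;Y)\ge\sum_vI(X_v;Y)$.

Let $\psi(t)=(1+t)\ln(1+t)-t$ for $t\ge-1$, and let $\xi(t)=\psi(|t|)$ for real $t$. The ratio
$$\frac{\psi(t)}{t^2}=\int_0^1\frac{1-u}{1+ut}\,du$$
is decreasing. It equals $1$ at $t=-1$ and exceeds $1/3$ at $t=1$. Also, $\xi$ increases with $|t|$. These facts give:

1. $\xi(t)\le\psi(t)\le3\xi(t)$ for $t\ge-1$.
2. $\xi(pt)\ge p^2\xi(t)$ for $0\le p\le1$.
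3. $\sqrt{\xi(t+t')}\le\sqrt{\xi(t)}+\sqrt{\xi(t')}$.

Let $\bar q$ be the law of $Y$, and let $\tilde Y\sim\bar q$ be independent of $(V,X)$. Put
$$\alpha=\frac{q(\tilde Y|X)}{\bar q(\tilde Y)}-1,\qquad\beta=\frac{p(\tilde Y|V)}{\bar q(\tilde Y)}-1 .$$
Given $X_v=x$, the law of $Y$ is $\bar q+p(v)\big(q(\cdot|x)-p(\cdot|v)\big)$. By facts 1 and 2,
$$I(X_v;Y)=\mathbb E\big[\psi\big(p(v)(\alpha-\beta)\big)\,\big|\,V=v\big]\ge p(v)^2\,\mathbb E[\xi(\alpha-\beta)|V=v].$$
Let $\Omega$ be the event $p(V)\ge1/(2k)$. Then
$$I(U;Y)\ge\frac1{2k}\,\mathbb E[\xi(\alpha-\beta)\mathbf 1_\Omega].\tag{19}$$

We have $\mathbb E[\psi(\alpha)|V=v]=\sum_xp(x|v)D(q(\cdot|x)\|\bar q)\ge I(X;Y|V=v)$. Since $\Pr(\Omega^c)\le\frac12$ and $I(X;Y|V=v)\le C$,
$$\mathbb E[\psi(\alpha)\mathbf 1_\Omega]\ge I(X;Y|V)-C/2\ge0.49\,C .$$
Moreover,
$$\mathbb E\,\psi(\beta)=I(V;Y)=I(X;Y)-I(X;Y|V)\le0.01\,C .$$
By facts 1 and 3 and Minkowski's inequality,
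$$\sqrt{\mathbb E[\xi(\alpha-\beta)\mathbf 1_\Omega]}\ge\sqrt{0.49\,C/3}-\sqrt{0.01\,C}\ge0.3\sqrt C .$$
Now (19) gives $I(U;Y)\ge0.045\,C/k\ge C/(25k)$. ∎

## Appendix B

Lemma 5 follows from the bound of Ordentlich and Polyanskiy [17] on the contraction coefficient of a channel by its Hellinger diameter. We include a direct argument.

Write $q_x=q(\cdot|x)$, and let $q^*$ be the capacity-achieving output law. Then $\|\sqrt{q_x}-\sqrt{q^*}\|_2^2\le D(q_x\|q^*)\le C$. Hence $\|\sqrt{q_x}-\sqrt{q_{x'}}\|_2^2\le4C$ for all $x,x'$.

It suffices to show that $8C\,H(X)-I(X;Y)$ is concave in the input law $p$. The lemma then follows from Jensen's inequality, applied conditionally on $V'$. Let $p$ have full support, and let $\mathbb E\,g(X)=0$. The second derivative along $p(x)(1+tg(x))$ at $t=0$ is
$$-8C\,\mathbb E\,g(X)^2+\sum_y\frac{(\mathbb E[g(X)q_X(y)])^2}{\bar q(y)},$$
where $\bar q$ is the output law.

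With $X'$ an independent copy of $X$,
$$\mathbb E[g(X)q_X(y)]=\tfrac12\mathbb E\big[(g(X)-g(X'))(q_X(y)-q_{X'}(y))\big].$$
Factor the last difference as a difference of squares, and note that $\mathbb E\big(\sqrt{q_X(y)}+\sqrt{q_{X'}(y)}\big)^2\le4\bar q(y)$. By the Cauchy–Schwarz inequality, the sum over $y$ is at most
$$\mathbb E\big[(g(X)-g(X'))^2\,\|\sqrt{q_X}-\sqrt{q_{X'}}\|_2^2\big]\le8C\,\mathbb E\,g(X)^2 .$$
So the second derivative is non-positive. Concavity extends to the boundary of the simplex by continuity. ∎

## Appendix C

Lemma 6 is a single-letter relative of the entropy comparisons of Davoodi and Jafar [18]; see also [19]. Our proof follows the potential-theoretic approach to random projections [20].

Let $X'$ be an independent copy of $X$, and let $\mathbb E'$ denote expectation over $X'$ alone. Let $D_j$ be the Euclidean distance between $(X_j,\dots,X_K)$ and $(X'_j,\dots,X'_K)$, and put
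$$e_j=-\mathbb E\ln\mathbb E'\big[(1+D_j)^{-1}\big].$$
These numbers are finite, and $e_i\le e_j$ for $j<i$.

Let $\mathsf h_j$ be the conditional differential entropy of $\sum_{l\ge j}G_lX_l+N$ given $G$, so that $I(X;B_j)=\mathsf h_j-\frac12\ln(2\pi e)$. Put $\Xi=\sum_{l\ge j}G_l(X_l-X'_l)+N$. Given $(X,X')$, this is a centered Gaussian of variance $1+D_j^2$.

With $\varphi$ the standard Gaussian density, $\mathsf h_j=-\mathbb E\ln\mathbb E'\varphi(\Xi)$. Jensen's inequality over $(G,N)$ gives
$$\mathsf h_j\ge-\mathbb E\ln\mathbb E'\big[(2\pi(2+D_j^2))^{-1/2}\big]\ge e_j .\tag{20}$$

For the other direction let $\kappa(u)=\frac\theta2(1+|u|)^{-1-\theta}$, which is a probability density. For each $G$, the function $y\mapsto\mathbb E'\kappa\big(y-\sum_{l\ge j}G_lX'_l\big)$ is also a density. Therefore $\mathsf h_j\le-\mathbb E\ln\mathbb E'\kappa(\Xi)$. We have
$$1+|\Xi|\le(1+\|G\|+|N|)(1+D_j),\qquad\mathbb E'(1+D_j)^{-1-\theta}\ge\big(\mathbb E'(1+D_j)^{-1}\big)^{1+\theta}.$$
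It follows that
$$\mathsf h_j\le(1+\theta)e_j+\ln(2/\theta)+2\,\mathbb E\ln(1+\|G\|+|N|).\tag{21}$$
Apply (21) at index $i$, then $e_i\le e_j$, then (20). This proves the lemma with $c_K=\ln(4\pi e)+2\,\mathbb E\ln(1+\|G\|+|N|)$. ∎
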